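# Resolving Envy by Adding Goods under Identical Valuations: Four-Type Hardness and Three-Type Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many additional item types make envy elimination by adding goods (EEAG) hard when all agents have the same additive valuation. Lin et al. proved hardness for two types using many different valuations, and for identical valuations using many types. We show that, with identical valuations, any number of agents, and numbers encoded in binary, hardness starts at exactly four types in each of two models. With unlimited supply, minimizing the number of added goods is NP-hard for four types and polynomial-time solvable for three. The hardness comes entirely from choosing the agents' common final utility. With bounded supply and no budget, deciding whether envy can be resolved is NP-complete for four types and polynomial-time solvable for three. In this second model we also settle every fixed number $k\ge2$ of distinct valuations: two types are tractable and three are NP-complete.

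## 1 Introduction

An allocation of indivisible goods is envy-free if every agent likes her bundle at least as much as anyone else's. When an unfair allocation cannot be undone, one remedy is to hand out further goods from a pool. Bentert et al. [2025] formalized this as *Envy Elimination by Adding Goods* (EEAG). The repair may be restricted by a supply for each item type or by a budget on the total number of added goods. With neither restriction, they solve the problem in polynomial time.

Lin et al. [2026] examined the role of the number of types. For one type, they compute the smallest envy-resolving extension in polynomial time. They also give two hardness results for bounded supply. One has only two types but needs a growing number of distinct valuations. The other has two agents with identical valuations but needs a growing number of types.

Can the two hardness results be combined? Fixing both the number of agents and the number of types gives an integer program of fixed dimension, which is tractable. We therefore keep identical valuations and a constant number of types, and let the number of agents grow. The task is then to make $n$ purses equal by adding coins of a few denominations. This setting also tests how far the one-type algorithm extends when nobody disagrees about any value.

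**Our contributions.** Valuations are additive and all numbers are encoded in binary.

- For identical valuations and unlimited supply, we prove that resolving envy with the fewest goods is NP-hard with **four** types (Theorem 1). This holds although an optimal bundle for each agent is easy to find once the common final utility is given.
- We show that four is optimal unless P = NP, by giving a polynomial-time algorithm for **three** types in the same setting (Theorem 2).
- For identical valuations, bounded supply, and no budget, we obtain the same threshold (Theorems 3 and 4).
- For bounded supply, no budget, and any fixed number $k\ge2$ of distinct valuations, hardness starts at three types (Theorems 3 and 5). Hence, unless P = NP, the two-type theorem of Lin et al. cannot be strengthened to a bounded number of valuations.

### 1.1 Related Work

**Envy elimination by adding goods.** Bentert et al. [2025] prove W[1]-hardness in the number of agents for identical valuations, and in the budget for binary valuations. Both reductions use a growing number of types. Their three-type reduction, like its two-type refinement by Lin et al. [2026], stores a graph in the agents' differing opinions of the initial goods. With identical valuations, an agent carries only one number.

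**Scheduling and block-structured programs.** The algorithm of Chen et al. [2020] for 4-block $n$-fold programs with $1\times2$ diagonal blocks covers two types with identical valuations. Theorem 5 adapts their method to several valuations. Their hardness result for three columns relies on a separate upper bound for each variable, which our identical-valuation problems do not have.

Koutecký and Zink [2020] prove that high-multiplicity scheduling on related machines is NP-hard with six job types. Their schedules fill every machine exactly, so their proof yields six-type hardness for bounded-supply EEAG with identical valuations. Theorem 3 follows their plan of giving each machine two admissible loads. McCormick et al. [2001] solve scheduling with two job lengths and machine-dependent deadlines. Viewing idle time as a type of value one, this is a precursor of Theorem 4.

**Diophantine approximation.** The scheduling reductions rely on competition for a limited supply, which is absent from Theorem 1. That theorem is closer to the hardness of simultaneous approximation [Lagarias, 1985] and of mixing sets [Eisenbrand and Rothvoß, 2009]. In those problems each constraint has its own modulus, whereas all our agents use the same four values. Nguyen and Pak [2017] earlier used continued fractions to encode many arithmetic progressions with few numbers.

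**Organization.** Sect. 2 fixes notation. Sect. 3 proves the main lower bound, and Sect. 4 gives the matching algorithm. Sect. 5 treats bounded supply and states the dichotomy. Sect. 6 lists open cases.

## 2 Preliminaries

### 2.1 EEAG, Deficits, and the Lift

There are $n$ agents with fixed initial bundles and nonnegative integer additive valuations, and $d$ additional item types. An *extension* gives agent $i$ a vector $x_i\in\mathbb N^d$, where $x_{i,r}$ counts copies of type $r$ and $0\in\mathbb N$. It is *envy-resolving* if no agent prefers another agent's final bundle to her own.

The *total* of an extension is $X=\sum_i x_i$, and its *size* is $\|X\|_1$. A *supply* vector $s$, whose entries may be infinite, requires $X\le s$. A *budget* bounds the size. Inequalities and absolute values of vectors are taken coordinatewise.

Two agents have the same valuation if they agree on all initial and additional goods. Under identical valuations, let $w\in\mathbb N^d$ list the values of the types, and let $h_i$ be the value of agent $i$'s initial bundle. Her *deficit* is $t_i=\max_j h_j-h_i$. An extension is envy-resolving exactly when, for some integer $\tau\ge0$,
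$$w\cdot x_i=t_i+\tau\qquad\text{for all }i.$$
We call $\tau$ the *lift*. Every list of nonnegative deficits containing zero can be realized with one initial good per agent.

Our three-type algorithms assume exactly three types, all of positive value. This loses nothing: discard worthless types and duplicate a remaining one, giving the duplicate zero supply in the bounded model. We write
$$\mathcal L=\{v\in\mathbb Z^3:w\cdot v=0\}.$$

### 2.2 Integer Programs and Cells

Integer programs with a fixed number of variables can be solved in polynomial time [Lenstra, 1983]. Every feasible integer program has a solution whose bit length is bounded by an explicit polynomial in the input length [Papadimitriou, 1981].

Thus EEAG is in NP. We can also compute a number $U$ of polynomial bit length such that every feasible instance has a solution of size at most $U$. In particular, infinite supplies may be replaced by $U$.

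A *cell* is $\{0\}$ or the set of integers in one of the intervals $\pm[(5/4)^e,(5/4)^{e+1})$, $e\in\mathbb N$. Only $O(\log U)$ cells meet $[-U,U]$, and
$$4|p-p'|\le |p|\quad\text{whenever $p$ and $p'$ lie in the same cell.}\tag{1}$$
Such subdivisions go back to Hayes and Larman [1983].

## 3 Four-Type Hardness with Unlimited Supply

**Theorem 1.** *Deciding whether an envy-resolving extension of size at most a given budget exists is NP-complete, even under all of the following restrictions:*

1. *the agents have identical additive valuations;*
2. *there are four additional types, each with unlimited supply; and*
3. *every agent initially owns one good.*

We reduce from the NP-complete problem Subset Sum [Garey and Johnson, 1979]. Given positive integers $q_1,\dots,q_m$ and a target $1\le q_0\le\sum_{j=1}^m q_j$, it asks for $J\subseteq[m]$ with $q(J):=\sum_{j\in J}q_j=q_0$.

### 3.1 From Prices to Size

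We first show that we may charge a different price for each type.

**Lemma 1.** *Consider identical valuations and unlimited supply, with positive values $w_r$, distinct positive integer prices $\kappa_r$, and a positive integer bound $B$ on the total price. In polynomial time, this instance can be turned into an equivalent one with a budget on size. The new instance has identical valuations, unlimited supply, and the same numbers of agents and types.*

*Proof.* Put
$$R=(B+1)\prod_r w_r\prod_{r<r'}|\kappa_r-\kappa_{r'}|,\qquad \lambda_r=R\kappa_r+1,\qquad \Lambda=\prod_r\lambda_r.$$
Each $\lambda_r$ is coprime to $R$, and hence to $w_r$. A common divisor of $\lambda_r$ and $\lambda_{r'}$ divides $\kappa_r-\kappa_{r'}$, and hence $R$. So the $\lambda_r$ are pairwise coprime.

The new instance has initial values $\Lambda h_i$, type values $w_r\Lambda/\lambda_r$, and budget $(R+1)B$. Given a solution of price at most $B$, replace each copy of type $r$ by $\lambda_r$ copies. The result is envy-resolving and has size at most $RB+B$.

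Conversely, take a solution of the new instance. Comparing final utilities modulo $\lambda_r$ shows that the agents' counts of type $r$ are congruent modulo $\lambda_r$. For each $r$, remove the common remainder from every agent and divide by $\lambda_r$. This resolves envy in the original instance at price at most $(R+1)B/R<B+1$. ∎

### 3.2 Encoding the Numbers in a Modulus

Put $M=1+\sum_{j=1}^m q_j$ and $a=6mM$. Define
$$F_0=0,\qquad F_1=1,\qquad F_{k+1}=aF_k+F_{k-1}.$$
Then $aF_k\le F_{k+1}\le(a+1)F_k$ for $k\ge1$. For $j\in[m]$, let $k_j=4m+2j-1$ and $f_j=F_{k_j}$. Write $f(J)=\sum_{j\in J}f_j$.

**Lemma 2.** *We can compute in polynomial time integers $P$ and $y$, with $2M\le P\le Mf_1$ and $P/(3M)<y<P$, such that for every $J\subseteq[m]$,*
$$q(J)=q_0\quad\Longleftrightarrow\quad \bigl((y+f(J))\bmod P\bigr)\le P/(3M).$$

*Proof.* Let $\varepsilon=1/(3mM)=2/a$. We construct nested intervals
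$$I_j=\Big[\frac{N_j+q_j/M}{f_j},\ \frac{N_j+q_j/M+\varepsilon}{f_j}\Big]$$
with integers $N_j$, starting from $N_1=0$. The next interval can always be chosen, because $I_j$ has length $\varepsilon/f_j\ge2/f_{j+1}$.

Since $f_1\ge a^{4m}$ and $f_m\le a^{4m-4}f_1$, the length of $I_m$ is at least $1/f_1^2$. Moreover, $I_m\subseteq[1/(Mf_1),1/f_1)$, and consecutive reciprocals of integers at least $f_1$ differ by less than $1/f_1^2$. Rounding up the reciprocal of the right endpoint therefore gives an integer $P$ with $1/P\in I_m$. It satisfies $2M\le f_1\le P\le Mf_1$.

The fractional part of $f_j/P$ lies in $[q_j/M,q_j/M+\varepsilon]$. As $q(J)\le M-1$, the residue $r=f(J)\bmod P$ satisfies
$$q(J)P/M\le r\le q(J)P/M+P/(3M).$$
Set $y=P-\lceil q_0P/M\rceil$, so that $P>y>P/M-1>P/(3M)$.

If $q(J)<q_0$, the residue of $y+r$ is $y+r>P/(3M)$. Otherwise, the residue is $r-\lceil q_0P/M\rceil$. This is at most $P/(3M)$ if $q(J)=q_0$, and exceeds $P/M-1$ if $q(J)>q_0$. ∎

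### 3.3 The Construction

**Types.** Let $Q=F_{k_m+2}$, and let $L$ be the least positive even integer with $F_{L-1}>Q^4$. Put $u_k=F_{L-k}$, $b=u_1$, and $c=u_0$. The four values are
$$w=(1,\ b,\ c,\ Pb+Qc).$$
To *unpack* a bundle is to replace each copy of type 4 by $P$ copies of type 2 and $Q$ copies of type 3. Counts of types 2 and 3 are written as vectors $z\in\mathbb Z^2$, with value $\operatorname{val}(z)=(b,c)\cdot z$.

Let $g_0=(0,1)$, $g_1=(1,0)$, and $g_{k+1}=g_{k-1}-ag_k$. Any two consecutive vectors form a basis of $\mathbb Z^2$. For $1\le k<L$, induction gives
$$g_k=(-1)^{k+1}(F_k,-F_{k-1}),\qquad \operatorname{val}(g_k)=u_k,\qquad bu_k-cu_{k+1}=(-1)^{k+1}F_k.\tag{2}$$
The last identity is trivial for $k=0$. For $k=1$ it is Cassini's identity $F_{L-1}^2-F_LF_{L-2}=(-1)^L=1$, which also gives $\gcd(b,c)=1$. We write $g(J)=\sum_{j\in J}g_{k_j}$.

**Agents.** For $j\in[m]$, with $k=k_j$, define
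$$G_j=g_{k+1}+(j+1)g_k,\qquad z^j=\bigl(F_{k+1}-(j+1)F_k,\ F_{k-1}-1\bigr),\qquad \gamma_j=ju_k+u_{k+1}.$$
Since $k$ is odd and $a>m+1$, the vector $g_k$ has signs $(+,-)$ and $G_j$ has signs $(-,+)$. Also, $\operatorname{val}(G_j)=\gamma_j+u_k$.

There are $n=m+2$ agents, numbered $0,\dots,m+1$, with deficits
$$t_0=0,\qquad t_j=\operatorname{val}(z^j)+\gamma_j\quad(j\in[m]),\qquad t_{m+1}=\operatorname{val}(y,Q^2+Q).$$

We record two estimates. First, $\gamma_i\le u_{k_i-1}$, so $\sum_{i>j}\gamma_i\le2u_{k_j+1}$. Hence
$$1+\sum_{i\ge j}\gamma_i\le ju_{k_j}+4u_{k_j+1}<(j+1)u_{k_j}.\tag{3}$$
Second, $t_j+b\le3cF_{k_j+1}$ for $j\in[m]$. Together with $y<P\le Q$, $c\le(a+1)b$, and $Q\ge a^6$, this gives
$$t_j+b\le Qc\quad(0\le j\le m),\qquad t_i+b\le bQ^3\quad(0\le i\le m+1).\tag{4}$$

**Prices.** Set $\kappa=bw+n(c,0,0,-P)$. These prices are positive and strictly increasing. An envy-resolving extension with lift $\tau$ and total $X$ has price $b\sum_it_i+n\Psi$, where
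$$\Psi=b\tau+cX_1-PX_4.$$
Let $\Gamma=\sum_j\gamma_j$. We choose the price bound that corresponds to
$$\Psi\le\Psi^*:=c\Gamma-y+\lfloor P/(3M)\rfloor.$$
By Lemma 2, $\Psi^*<c\Gamma$. Since $L=O(m)$, the construction takes polynomial time.

The next lemma describes the binary choice offered by agent $j$.

**Lemma 3.** *Let $j\in[m]$, $J\subseteq[j-1]$, $u=u_{k_j}$, and $z=z^j+g(J)$. Then $z\ge0$ and $z+G_j\ge0$. In every envy-resolving extension with lift $\operatorname{val}(g(J))+r$,*
$$x_{j,1}\ge\begin{cases}\gamma_j+r&\text{if }0\le r<u,\\ r-u&\text{if }u\le r<2u.\end{cases}$$

*Proof.* Let $k=k_j$. By geometric growth, the first coordinate of $g(J)$ lies in $[0,F_k)$ and the second lies in $(-F_{k-1},0]$. Hence
$$0\le z_2<F_{k-1},\qquad 0\le(z+G_j)_1<F_k.$$
The signs of $G_j$ now give the first assertion.

Unpack agent $j$'s bundle, and write its counts of types 2 and 3 as $z+\alpha g_k+\beta G_j$ with integers $\alpha,\beta$. If $\beta\le0$, nonnegativity of the second coordinate forces $\alpha\le0$. If $\beta\ge1$, nonnegativity of the first coordinate forces $\alpha\ge0$.

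These goods are therefore worth at most $\operatorname{val}(z)$, exactly $\operatorname{val}(z+G_j)$, or at least $\operatorname{val}(z+G_j)+u$. The agent must receive total value
$$\operatorname{val}(z)+\gamma_j+r=\operatorname{val}(z+G_j)+r-u.$$
Copies of type 1 make up the difference, which proves both bounds. ∎

### 3.4 Correctness

*Proof of Theorem 1.* Membership in NP was noted in Sect. 2.2. By Lemma 1, it suffices to show that $\Psi\le\Psi^*$ is attainable exactly when the Subset Sum instance has a solution.

Suppose first that $q(J)=q_0$. Take $\tau=\operatorname{val}(g(J))$, and put $\tau_j=\sum_{i\in J,\,i>j}u_{k_i}$. Allocate as follows.

- Agent $0$ receives $\tau$ copies of type 1.
- Agent $j\in[m]$ receives $z^j+g(J\cap[j-1])$ in types 2 and 3, and $\tau_j$ copies of type 1. If $j\in J$, add $G_j$ to her counts of types 2 and 3. Otherwise, add $\gamma_j$ copies of type 1.
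- Agent $m+1$ receives $(y,Q^2+Q)+g(J)$, from which we pack $X_4=\lfloor(y+f(J))/P\rfloor$ copies of type 4. This is possible because $X_4\le Q$ and she has at least $Q^2$ copies of type 3.

All counts are nonnegative, and each agent $i$ receives value $t_i+\tau$. Moreover,
$$X_1=\Gamma+\sum_{j\in J}(ju_{k_j}-\gamma_j)=\Gamma-\sum_{j\in J}u_{k_j+1}.$$
By (2) and Lemma 2,
$$\Psi=c\Gamma+f(J)-PX_4=c\Gamma-y+\bigl((y+f(J))\bmod P\bigr)\le\Psi^*.$$

Conversely, consider an envy-resolving extension with $\Psi\le\Psi^*$.

*The lift is small.* A copy of type 4 is worth more than $Pb$. By (4),
$$PX_4\le\frac{\sum_it_i+n\tau}{b}\le nQ^3+\tau\le b+\tau.$$
If $\tau\ge b$, then $\Psi\ge b^2-2b\ge b^2/2$. However, (3) and $k_1\ge5$ give
$$\Psi^*<c\Gamma<2cu_{k_1}\le2(a+1)b^2/a^4<b^2/2.$$
Thus $\tau<b$, and agent $0$ receives exactly $\tau$ copies of type 1. By (4), only agent $m+1$ can receive type 4, and $PX_4\le Q^3<c$. With $\rho=b/c$, it follows that
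$$\rho\tau+X_1<\Gamma+1.\tag{5}$$

*The lift encodes a subset.* For $0\le j\le m$, put
$$E_j=\rho\tau+\sum_{i=0}^jx_{i,1}-\sum_{i=1}^j\gamma_i.$$
We claim that some $J_j\subseteq[j]$ satisfies
$$r_j:=\tau-\operatorname{val}(g(J_j))\ge0,\qquad E_j\ge(j+1+\rho)r_j+f(J_j)/c.\tag{6}$$
This holds for $j=0$, since $E_0=(1+\rho)\tau$.

Assume it for $j-1$, and write $r=r_{j-1}$ and $u=u_{k_j}$. By (5) and (3),
$$jr\le E_{j-1}<1+\sum_{i\ge j}\gamma_i<(j+1)u.$$
Hence $r<2u$, and Lemma 3 applies. If $r<u$, then $E_j\ge E_{j-1}+r$, so $J_j=J_{j-1}$ works. If $r\ge u$, then
$$\begin{aligned}E_j&\ge(j+\rho)r+f(J_{j-1})/c+(r-u)-\gamma_j\\&=(j+1+\rho)(r-u)+f(J_{j-1})/c+(\rho u-u_{k_j+1}).\end{aligned}$$
The last term equals $f_j/c$ by (2), so $J_j=J_{j-1}\cup\{j\}$ works. This proves (6).

*The subset is a solution.* Let $J=J_m$. Inequality (5) says that $E_m+x_{m+1,1}<1$. By (6), the nonnegative integers $r_m$ and $x_{m+1,1}$ are both zero, and
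$$b\tau+cX_1\ge c\Gamma+f(J).$$
The unpacked bundle of agent $m+1$ thus has the same value as $(y,Q^2+Q)+g(J)$. Since $\gcd(b,c)=1$, the first coordinates of these two vectors are congruent modulo $c$. By (4), both lie in $[0,Q^3]$, so they are equal.

Consequently $X_4\le\lfloor(y+f(J))/P\rfloor$, and
$$\Psi^*\ge\Psi\ge c\Gamma-y+\bigl((y+f(J))\bmod P\bigr).$$
Lemma 2 now gives $q(J)=q_0$. ∎

**Why the construction works.** Raising the lift by $u_{k_j}$ forces agents $0,\dots,j-1$ to take more copies of type 1. Agent $j$ saves almost exactly the resulting cost. The later agents absorb the increase by exchanging types 2 and 3. This produces $2^m$ nearly tied lifts, and the fourth type distinguishes them by a residue modulo $P$.

**Remark.** For a given lift, the problem splits into $n$ integer programs with four variables each. If the budget is unary, the bundle of an agent with deficit zero has polynomially many possibilities, and so does the lift. Large numbers are therefore necessary in Theorem 1 unless P = NP.

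## 4 Three-Type EEAG with the Fewest Goods

The nearly tied lifts above are created by three types alone. We now show that, without a fourth type, the best lift can nevertheless be found by a shortest-path computation.

**Theorem 2.** *For identical additive valuations and at most three types of unlimited supply, we can find a minimum-size envy-resolving extension, or report that none exists, in polynomial time.*

A solution exists exactly when $\gcd(w_1,w_2,w_3)$ divides every deficit. Necessity follows because one deficit is zero. For sufficiency, write each deficit as an integer combination of the values and add a large common vector. We assume feasibility and sort so that $w_1\le w_2\le w_3$ and $t_1\le\dots\le t_n$.

### 4.1 The Structure of an Optimal Extension

Order $\mathbb Z^3$ lexicographically by $(v_1+v_2+v_3,v_1,v_2)$. Call $v\in\mathcal L$ *improving* if it precedes zero. For nonzero $v\in\mathcal L$, exactly one of $\pm v$ is improving. Sums of improving vectors are improving.

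Fix the envy-resolving extension $x$ whose total comes first in this order, breaking ties lexicographically by $(x_1,\dots,x_n)$. It has minimum size. With $\mu=\max_ix_{i,1}$, it satisfies three properties.

- **(O1)** There are no improving $v$ and agent $i$ with $x_i+v\ge0$.
- **(O2)** If integer vectors $\delta_1,\dots,\delta_n$ have equal values $w\cdot\delta_i$ and satisfy $|\delta_i|\le x_i$, then all are zero.
- **(O3)** No nonzero $\ell\in\mathcal L$ has $\ell_2,\ell_3\ge0$ and $|\ell_1|\le\mu$.

Property (O1) is immediate. If (O2) failed, both $x+\delta$ and $x-\delta$ would resolve envy, and one of them would precede $x$. A vector as in (O3) has $\ell_1<0$, and it is improving because $w_1$ is the smallest value. Adding it to a bundle with $\mu$ copies of type 1 contradicts (O1).

The next two lemmas use only these properties, which are symmetric in types 2 and 3. Call a pair $i<j$ *regular* if $x_j-x_i$ has strict signs $(-,+,+)$, and *irregular* otherwise. We will show that the difference of an irregular pair has only polynomially many candidates.

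Given an irregular pair, name its agents $p,q$ so that $x_{p,1}\le x_{q,1}$. Put
$$\Delta=x_p-x_q,\qquad K=\{\ell\in\mathcal L:|\ell|\le|\Delta|\}.$$

**Lemma 4.** *Suppose $K\ne\{0\}$. After possibly exchanging types 2 and 3, there is an improving vector $v=(-\alpha,-\beta,\gamma)\in K$ with $\alpha,\beta,\gamma>0$ and $K\subseteq\mathbb Zv$. Moreover, $x_{q,1}\ge\alpha$ and $x_{p,2}\ge\beta$.*

*Proof.* An improving vector in $K$ with only one negative entry could be added to $x_p$ or to $x_q$, contrary to (O1). So it has two negative entries. By (O3), its signs are $(-,-,+)$ or $(-,+,-)$.

If $v\in K$ is improving with signs $(-,-,+)$, then $x_{q,1}\ge|\Delta_1|\ge|v_1|$. Property (O1) gives $x_{q,2}<|v_2|\le|\Delta_2|$, so $\Delta_2>0$. Likewise, the other sign pattern forces $\Delta_3>0$.

Suppose both patterns occur. Then $\Delta$ has signs $(-,+,+)$. Irregularity implies $p<q$, and hence $w\cdot\Delta\le0$. For each pattern, choose an improving vector of $K$ with largest absolute first entry, and let $\ell$ be their sum. Then $|\ell_2|\le\Delta_2$ and $|\ell_3|\le\Delta_3$, so
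$$w_1|\ell_1|\le w_2\Delta_2+w_3\Delta_3\le w_1|\Delta_1|.$$
Thus $\ell$ is an improving vector of $K$ whose absolute first entry exceeds both chosen ones, a contradiction.

We may therefore assume that only $(-,-,+)$ occurs. Choose an improving $v\in K$ with $|v_1|$ smallest. For any improving $v'\in K$, the vector $v'-v$ lies in $K$ and has nonpositive first entry. So it is zero or improving. Induction on $|v_1'|$ gives $v'\in\mathbb Zv$. Finally, $x_{p,2}\ge\Delta_2\ge\beta$. ∎

**Lemma 5.** *Every irregular pair $\{p,q\}$ lies in a set $S$ of at most four agents with the following property. If integer vectors $\delta_i$ $(i\in S)$ have equal values and satisfy*
$$4|\delta_i|\le x_i\quad(i\in S),\qquad 4|\delta_p-\delta_q|\le|\Delta|,$$
*then $\delta_p=\delta_q$.*

*Proof.* The hypotheses give $\delta_p-\delta_q\in K$. If $K=\{0\}$, take $S=\{p,q\}$.

Otherwise, take $v$ from Lemma 4. By (O1), every agent $i$ has $x_{i,1}<\alpha$ or $x_{i,2}<\beta$. In particular,
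$$x_{p,1}<\alpha,\qquad x_{q,2}<\beta,\qquad x_{q,1}=x_{p,1}+|\Delta_1|<2|\Delta_1|.$$
We will use the implication
$$\ell\in\mathcal L,\quad|\ell_1|\le\mu,\quad|\ell_2|<\beta\quad\Longrightarrow\quad|\ell_3|<\gamma.\tag{7}$$
To prove it, choose the sign of $\ell$ so that $\ell_1\le0$. If $\ell_3\le-\gamma$, then $w_2\ell_2\ge w_3\gamma>w_2\beta$, which is impossible. If $\ell_3\ge\gamma$, then $\ell-v$ has positive second entry and nonnegative third entry. Its first entry is therefore negative, and it is at least $-\mu$. This contradicts (O3).

*Case 1: some agent $o$ has both $x_{o,1}<\alpha$ and $x_{o,2}<\beta$.* Take $S=\{p,q,o\}$. The vector $\ell=\delta_q-\delta_o$ has $|\ell_1|\le|\Delta_1|\le\mu$ and $|\ell_2|<\beta$. By (7), it lies in $K\subseteq\mathbb Zv$, so it is zero. Now $\delta_p-\delta_q=\delta_p-\delta_o$ has absolute first entry less than $\alpha$. Being a multiple of $v$, it is also zero.

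*Case 2: there is no such agent.* The agents split into
$$A=\{i:x_{i,1}<\alpha,\ x_{i,2}\ge\beta\},\qquad A'=\{i:x_{i,1}\ge\alpha,\ x_{i,2}<\beta\}.$$
Apply (O2) with $(0,-\beta,\gamma)$ on $A$ and $(\alpha,0,0)$ on $A'$. It shows that some $o\in A$ has $x_{o,3}<\gamma$. Applying it with $(0,\beta,0)$ on $A$ and $(-\alpha,0,\gamma)$ on $A'$ gives $o'\in A'$ with $x_{o',3}<\gamma$. Take $S=\{p,q,o,o'\}$.

Suppose $\delta_p-\delta_q=kv$ with $k\ne0$. Then $4|k||v|\le|\Delta|$. Applying (7) to $2(\delta_q-\delta_{o'})$ gives $|\delta_{q,3}-\delta_{o',3}|<\gamma/2$. Both $|\delta_{o,3}|$ and $|\delta_{o',3}|$ are less than $\gamma/4$. Hence $\ell=\delta_p-\delta_o$ satisfies
$$|\ell_1|<\alpha,\qquad|\ell_3-k\gamma|<\gamma.$$
In particular, $0<|\ell_3|<2|k|\gamma$. So $\ell$ is not a multiple of $v$ and lies outside $K$. Its first and third entries obey the bounds defining $K$, which leaves $|\ell_2|>|\Delta_2|\ge4|k|\beta$.

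Replace $\ell$ by $-\ell$ if necessary, so that $\ell_2>0$. Then $\ell+2|k|v$ has positive second and third entries. Its absolute first entry is at most $3|k|\alpha\le|\Delta_1|\le\mu$, contradicting (O3). ∎

### 4.2 Three-Type Algorithm

*Proof of Theorem 2.* We first list the candidate differences. Enumerate every pair $p,q$, every set $S\supseteq\{p,q\}$ of at most four agents, and every assignment of cells meeting $[-U,U]$ to the coordinates of $x_i$ $(i\in S)$ and of $x_p-x_q$. There are $O(n^4\log^{15}U)$ choices.

For each choice, use Lenstra's algorithm to seek bundles $x_i'\in\mathbb N^3$ $(i\in S)$ that respect these cells and have equal values of $w\cdot x_i'-t_i$. Let $E$ consist of zero and the absolute values of the coordinates of all differences $x_p'-x_q'$ found.

For an irregular pair, consider the set $S$ of Lemma 5 and the correct cells. By (1), the lemma applies to $\delta_i=x_i'-x_i$, so $x_p'-x_q'=x_p-x_q$. Thus $E$ contains all absolute coordinate differences of irregular pairs.

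Now define
$$y_j=\Bigl(\min_{i\le j}x_{i,1},\ \min_{i\ge j}x_{i,2},\ \min_{i\ge j}x_{i,3}\Bigr),\qquad e_j=x_j-y_j.$$
Each positive coordinate of $e_j$ is an absolute coordinate difference of an irregular pair. Hence $e_j\in E^3$.

Write $y_{j+1}-y_j=(-z_{j,1},z_{j,2},z_{j,3})$, where $z_j\in\mathbb N^3$. Since $x$ has minimum size, each type is missing from some bundle. Therefore
$$x_j=e_j+\Bigl(\sum_{j\le i<n}z_{i,1},\ \sum_{i<j}z_{i,2},\ \sum_{i<j}z_{i,3}\Bigr).\tag{8}$$

Conversely, any $e_j\in E^3$ and $z_j\in\mathbb N^3$ define an extension through (8). It is envy-resolving exactly when, for every $j<n$,
$$-w_1z_{j,1}+w_2z_{j,2}+w_3z_{j,3}=t_{j+1}-t_j+w\cdot(e_j-e_{j+1}).\tag{9}$$
Its size is
$$\sum_{j=1}^n\|e_j\|_1+\sum_{j<n}\bigl(jz_{j,1}+(n-j)(z_{j,2}+z_{j,3})\bigr).$$

Build a graph with $n$ layers, each a copy of $E^3$, in which vertex $e$ costs $\|e\|_1$. The arc from $e_j$ to $e_{j+1}$ costs the minimum of $jz_{j,1}+(n-j)(z_{j,2}+z_{j,3})$ subject to (9). This is an integer program in three variables, and we omit the arc if it is infeasible.

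Every path through all layers yields an envy-resolving extension whose size is the cost of the path. The extension $x$ yields a path costing at most its size. A shortest path therefore gives an optimal extension. ∎

## 5 Bounded Supply and the Type-Count Dichotomy

We now turn to the model of Lin et al. [2026], with supplies and no budget. Here the lift is easy to choose, and the difficulty lies in sharing the supply.

### 5.1 Hardness

**Theorem 3.** *EEAG with finite supplies, additive valuations, and no budget is NP-complete (a) for four types and identical valuations, and (b) for three types and two distinct valuations.*

*Proof.* We reduce from equal-cardinality Partition, which is NP-complete [Garey and Johnson, 1979]. Given positive integers $q_1,\dots,q_{2\ell}$ with sum $2\sigma$, it asks for $J\subseteq[2\ell]$ with $|J|=\ell$ and $q(J)=\sigma$.

Put $N=2\sigma+2$ and $\omega=(0,1,N,N+1)$. The system
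$$x\in\mathbb N^4,\qquad\|x\|_1=N,\qquad\omega\cdot x=N(q_j+1)\tag{10}$$
forces $x_2+x_4\in\{0,N\}$. It therefore has exactly two solutions:
$$(N-q_j-1,\ 0,\ q_j+1,\ 0)\qquad\text{and}\qquad(0,\ N-q_j,\ 0,\ q_j).$$
Choose the second for $j\in J$ and the first for $j\notin J$. The chosen vectors sum to
$$s=(N\ell-\sigma-\ell,\ N\ell-\sigma,\ \sigma+\ell,\ \sigma)$$
exactly when $J$ solves the instance.

(a) Let $D=\omega\cdot s+1=2N(\ell+\sigma)+1$. Use values $D+\omega_r$ and supplies $s$. Agent $0$ has deficit zero, and agent $j\in[2\ell]$ has deficit $DN+N(q_j+1)$.

The deficits sum to the value of the whole pool. A solution must therefore have lift zero and use every good. Since $0\le\omega\cdot x_j<D$ and $N(q_j+1)<D$, the condition on agent $j$ is exactly (10).

(b) Delete the first type and keep the other three supplies. Agents $1,\dots,2\ell$ share a valuation with type values $(1,N,N+1)$. In their view, agent $j$ initially trails agent $0$ by $N(q_j+1)$. Agent $0$ values every additional good at one, her own initial bundle at $N$, and all other initial bundles at zero.

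These gaps sum to the value of the pool under the shared valuation. Hence every good must be used, agent $0$ receives nothing, and agent $j$ receives value exactly $N(q_j+1)$. Agent $0$ is then free of envy exactly when nobody receives more than $N$ goods.

Padding each bundle to $N$ goods with the deleted type gives (10). As $\|s\|_1=2N\ell$, solutions again correspond to solutions of (10) that sum to $s$. ∎

### 5.2 Three Types and Identical Valuations

Let $Z(t)=\{x\in\mathbb N^3:w\cdot x=t\}$. The next lemma is a form of Herzog's [1970] description of three-generated semigroups. We include a short proof.

**Lemma 6.** *There are $v^1,v^2,v^3\in\mathcal L$ with sum zero, any two of which form a basis of $\mathcal L$, such that every $Z(t)$ is connected under the steps $\pm v^r$.*

*Proof.* Consider bases $(p,q)$ of $\mathcal L$ with $p_2,p_3,q_1,q_3\le0$. To see that one exists, take the primitive vector $p$ with signs $(+,-,0)$. Complete it to a basis with $q_3<0$, and subtract a large multiple of $p$ from $q$.

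Every such basis has $p_1,q_2>0$. Choose one minimizing $|p_2|+|q_1|$. Then $(p+q)_2\ge0$, since otherwise we could replace $p$ by $p+q$. Similarly, $(p+q)_1\ge0$. With $(v^1,v^2,v^3)=(p,q,-p-q)$, each $v^r$ is nonpositive outside coordinate $r$.

For $x,x'\in Z(t)$, the difference $x'-x$ is a nonnegative integer combination of two of these vectors, say $kv^1+k'v^2$. If one coefficient is zero, walk along the segment from $x$ to $x'$. Otherwise, step to $x+v^1+v^2=x-v^3$. Its first two coordinates are at least those of $x$, and its third is at least that of $x'$. So it lies in $Z(t)$, and induction on $k+k'$ finishes the proof. ∎

**Lemma 7.** *Suppose $z\in\mathbb Z^3$ is the sum of a point of $\operatorname{conv}Z(t)$ and a point on a segment between two distinct members of $Z(t')$. Then $z\in Z(t)+Z(t')$.*

*Proof.* The steps of Lemma 6 draw a triangular grid on the integer points of the plane $w\cdot x=t$. The sets $A=Z(t)$ and $A'=z-Z(t')$ are connected in this grid, and each contains all integer points of its convex hull. Suppose they are disjoint.

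If a segment with ends in one set meets the hull of the other, then it meets a grid edge with both ends in the other. Indeed, the ends of the segment lie outside that hull, so its line meets the hull only within the segment. The other set has points on both closed sides of the line, so its connected grid graph meets the line. By disjointness, the meeting point is not a vertex.

By hypothesis, a segment with ends in $A'$ meets $\operatorname{conv}A$. Hence some grid edge of $A$ meets $\operatorname{conv}A'$. Applying the observation again, this edge meets a grid edge of $A'$. Distinct grid edges meet only at endpoints, a contradiction. ∎

**Theorem 4.** *EEAG with identical additive valuations, at most three types, arbitrary supplies, and no budget is solvable in polynomial time.*

*Proof.* Make all supplies finite. Giving every agent one more copy of the same type preserves envy-freeness. We may therefore assume that fewer than $n$ copies of each type are left over. This leaves at most $n^3$ totals $X$. Each determines a lift $\tau=(w\cdot X-\sum_it_i)/n$, and we discard it unless $\tau\in\mathbb N$.

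Fix $X$, and let $Z_i=Z(t_i+\tau)$. Using Lenstra's algorithm, form a set $V_i$ with one point of $Z_i$ from each product of three cells that meets $Z_i$. If distinct $x,x'\in Z_i$ lie in the same product, then $2x-x'\in Z_i$ by (1), so $x$ is not a vertex of $\operatorname{conv}Z_i$. Hence $\operatorname{conv}V_i=\operatorname{conv}Z_i$.

Use a linear program to test whether $X$ is a sum of convex combinations, one from each $V_i$. If it is not, discard $X$. Otherwise, compute a basic feasible solution. The equations have rank at most $n+2$, because all points of $V_i$ have the same value. So at most $n+2$ weights are positive.

If at most one agent uses several points, her combination is integral by subtraction from $X$. Otherwise, exactly two agents use two points each, and the sum of their combinations is integral. Lemma 7 splits this sum into two admissible integer bundles, which Lenstra's algorithm finds. ∎

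### 5.3 Two Types and Few Valuations

**Theorem 5.** *For every fixed $k$, EEAG with two types and at most $k$ distinct additive valuations is solvable in polynomial time, with arbitrary supplies and with or without a budget.*

*Proof.* We use the interval-guessing method of Chen et al. [2020]. Make the supplies finite and group the agents by valuation. For each group $g$, introduce a variable $y_g\in\mathbb Z^2$. The group's final utility will be what a fixed representative would obtain by receiving $y_g$.

Groups that value both types at zero may be given nothing. The envy constraints towards their members are linear in $y=(y_g)_g$.

In any other group, equality of utilities means
$$x_i=y_g+p_i+m_iv_g,\qquad m_i\in\mathbb Z.$$
Here $v_g$ is a primitive vector of value zero to the group. The fixed integer vector $p_i$ compensates for the initial difference between $i$ and the representative. If no such vector exists, we reject.

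The conditions $0\le x_i\le s$, and the absence of envy towards $i$ from other groups, give at most $k+3$ inequalities
$$\alpha_{gr}m_i\le\varphi_{gr}(y)+\beta_{ir}.$$
The integer $\alpha_{gr}$ and the integer linear form $\varphi_{gr}$ are common to the group. If $\alpha_{gr}=0$, the inequality constrains only $y$. Otherwise, introduce integer variables with $\varphi_{gr}(y)=|\alpha_{gr}|\theta_{gr}+\rho_{gr}$ and $0\le\rho_{gr}<|\alpha_{gr}|$. The inequality becomes
$$\pm m_i\le\theta_{gr}+\bigl\lfloor(\rho_{gr}+\beta_{ir})/|\alpha_{gr}|\bigr\rfloor.$$

The range of $\rho_{gr}$ splits into at most $n+1$ intervals on which all these floors are constant. Guess one interval for each $g,r$. Which of two bounds of the same direction is stronger for agent $i$ now depends on comparing $\theta_{gr}-\theta_{gr'}$ with a constant. For each such difference, guess one of at most $n+1$ intervals that fixes all these comparisons. There are $(n+1)^{O(k^3)}$ guesses in total.

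Under each guess, $m_i$ ranges over an integer interval whose endpoints are affine in the $\theta_{gr}$. We require these intervals to be nonempty. The sum $\sum_{i\in g}m_i$ then takes every integer value between the sums of the endpoints, so a single variable can represent it. The supply and budget constraints are linear in these sums and in $y$. We obtain an integer program with $O(k^2)$ variables, which Lenstra's algorithm solves. ∎

**Corollary 6.** *Consider EEAG with additive valuations, numbers in binary, and a fixed number $d$ of additional types. Its complexity is as follows.*

| Valuations | Restriction | Polynomial | NP-complete |
|---|---|---|---|
| identical | budget, unlimited supply | $d\le3$ | $d\ge4$ |
| identical | bounded supply, no budget | $d\le3$ | $d\ge4$ |
| at most $k$ distinct, for fixed $k\ge2$ | bounded supply, no budget | $d\le2$ | $d\ge3$ |

*Proof.* The first row follows from Theorems 1 and 2, the second from Theorems 3(a) and 4, and the third from Theorems 3(b) and 5. To change the number of types, add types that every agent values at zero. ∎

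## 6 Conclusion

Envy elimination is hard even with identical valuations and a constant number of types. When numbers are encoded in binary, four types suffice under a budget alone or under supplies alone, and three types are tractable in both cases. Under a budget, the hard decision is the common final utility. Under supplies, it is the division of the pool.

Two three-type cases are not settled here. The first has identical valuations with finite supplies and a budget imposed together. The second has a budget, unlimited supply, and a fixed number $k\ge2$ of valuations. It would also be interesting to know whether the two-type problem is fixed-parameter tractable in $k$.
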